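# Near-Minimax Regret for Autoregressive Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an autoregressive bandit, each reward is a noisy affine function of the previous $k$ rewards, and the learner's action selects the coefficients. Bacchiocchi et al. (2024) introduced the model and gave a regret bound of $\widetilde{\mathcal O}\big((m+\sigma)(k+1)^{3/2}\sqrt{nT}/(1-\Gamma)^2\big)$. Here $n$ is the number of actions, $T$ the horizon, $m$ the largest intercept, $\sigma$ the noise level and $\Gamma<1$ the stability index. Under the same assumptions, we give an efficient algorithm with regret $\mathcal O\big(\sigma k\sqrt{nT}\log T/(1-\Gamma)\big)$ once $T$ exceeds a fixed polynomial in the other parameters. We also prove a lower bound of $\Omega\big(\sigma k\sqrt{nT}/(1-\Gamma)\big)$ whenever $n\ge \max\{2,k^\varepsilon\}$ and $\Gamma\ge\varepsilon$ for a fixed $\varepsilon>0$. In this range, the long-horizon minimax regret is therefore determined up to one factor of $\log T$.

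## 1 INTRODUCTION

A price or an advertising budget chosen today affects today's sales and, through them, the sales of the following days. The Autoregressive Bandit (ARB) of Bacchiocchi et al. (2024) describes this feedback by an autoregressive process whose coefficients depend on the action. Two features make it harder than an ordinary bandit. A mistake lowers many later rewards, and the regressors used for learning depend on the learner's own earlier errors. Bacchiocchi et al. proposed the optimistic algorithm AR-UCB and asked for tight lower bounds and matching algorithms. To our knowledge, their bound has not been improved since.

**Original Contribution** After recalling the model (Section 2), we introduce the algorithm AR-Layers (Section 3), which needs to know neither $m$ nor $\Gamma$. Its long-horizon regret improves on the earlier bound by a factor of order $\sqrt k\,(1+m/\sigma)/(1-\Gamma)$, up to logarithms (Section 4). The horizon required is a polynomial of large degree, so we also give a sharper bound for AR-UCB that holds at every horizon. Finally, we prove the lower bound (Section 5).

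| Result | Leading term, without logarithms |
|---|---|
| AR-UCB, Bacchiocchi et al. (2024) | $(m+\sigma)\,k^{3/2}\sqrt{nT}/(1-\Gamma)^2$ |
| AR-UCB, Theorem 8 | $\sigma\,k^{3/2}\sqrt{nT}/(1-\Gamma)$ |
| **AR-Layers, Theorem 7** | $\sigma\,k\sqrt{nT}/(1-\Gamma)$ |
| **Lower bound, Theorem 9** | $\sigma\,k\sqrt{nT}/(1-\Gamma)$ |

## 2 PROBLEM FORMULATION

We state the model (Section 2.1) and recall the form of its optimal policy (Section 2.2).

### 2.1 Setting

Let $k\ge1$. In round $t$ the learner picks $a_t\in[n]=\{1,\dots,n\}$ and observes
$$x_t=\langle\gamma(a_t),z_{t-1}\rangle+\xi_t,\qquad z_{t-1}=(1,x_{t-1},\dots,x_{t-k})^\top,$$
where $x_t=0$ for $t\le0$. The vectors $\gamma(a)=(\gamma_0(a),\dots,\gamma_k(a))^\top$ are unknown. The noises $\xi_t$ are independent, centered and $\sigma^2$-subgaussian, with $\sigma>0$. They need not be identically distributed, and their variances may vanish.

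**Assumptions** We keep the conditions of Bacchiocchi et al. (2024).

**Assumption 1.** All coefficients are non-negative, $\Gamma:=\max_a\sum_{i=1}^k\gamma_i(a)<1$, and $m:=\max_a\gamma_0(a)<\infty$.

We write
$$d=k+1,\qquad H=\frac1{1-\Gamma},\qquad N=\max\{2,n,k,H,m/\sigma\},$$
$$\Psi=\min\big\{1+\sqrt k\,\Gamma H,\ H^{(n+1)/2}\big\}\le\sqrt k\,H .$$

**Policies and Regret** A policy maps the history, and possibly an independent random seed, to an action. Its regret is $R(T)=\mathbb E\sum_{t\le T}(x_t^*-x_t)$, where $(x_t^*)$ are the rewards of a policy with the largest expected total reward.

### 2.2 Optimal Policy

An action is *myopic* at $z$ if it maximizes $\langle\gamma(a),z\rangle$. Bacchiocchi et al. (2024, Theorem 1) showed that myopic play is optimal. We use the pathwise form of this fact.

**Lemma 1 (Pathwise Optimality).** *Let two trajectories share their initial state and their noise. If $(x_t^*)$ uses myopic actions and $(x_t)$ uses any actions, then $x_t^*\ge x_t$ for all $t$.*

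This follows by induction, because $z\mapsto\max_a\langle\gamma(a),z\rangle$ is non-decreasing in each coordinate.

## 3 AUTOREGRESSIVE LAYERED ESTIMATION

We now describe AR-Layers. Its inputs are $n,k,\sigma$ and $T$. It divides all rewards by $\sigma$, so we take $\sigma=1$. Set
$$S=\lceil T^{0.55}\rceil,\quad \tau=k+\lceil T^{0.02}\rceil,\quad \lambda=T^{0.3},\quad \eta=T^{-0.05},\quad E=T^{0.95},$$
$$\beta=6\sqrt{\log T},\qquad L=\lceil\log_2T\rceil,\qquad p_\ell=\frac{2^{\ell-1}}{2^L-1}\quad(\ell\in[L]).$$
Time is cut into blocks of $S$ rounds. If $S\le\tau$, the algorithm plays arbitrarily.

The first phase looks for a rough estimate of every coefficient. If the noise is weak, such an estimate may never become available. In that case the first phase has small regret on its own.

**Algorithm 1: AR-Layers**

*Calibration phase.* In each block:

1. Draw an action and a run of $d$ consecutive rounds of the block, uniformly and independently. Play that action throughout the run, which we call the *probe*.
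2. In every other round, maximize $\langle\check\gamma(a),z_{t-1}\rangle+\beta\|z_{t-1}\|_{W(a)^{-1}}$ over $a$, where
$$W(a)=T^{-1}I+\sum_s\omega_sz_{s-1}z_{s-1}^\top,\qquad \check\gamma(a)=W(a)^{-1}\sum_s\omega_sz_{s-1}x_s.$$
The sums cover earlier non-probe rounds with action $a$. The weights are $\omega_s=\min\{1,1/(u_s\sqrt E)\}$, where $u_s=\|z_{s-1}\|_{W(a_s)^{-1}}$ is computed before round $s$.
3. At the end of the block, form $F(a)=I+\sum_s z_{s-1}z_{s-1}^\top$ and $\tilde\gamma(a)=F(a)^{-1}\sum_s z_{s-1}x_s$ from all probe rounds of $a$ so far. End the phase if $F(a)\succeq T^{0.35}I$ for every $a$.

*Main phase.* For $\ell=0,\dots,L$, initialize $\Lambda_\ell(a)=V_\ell(a)=\lambda I$ and $b_\ell(a)=\lambda\tilde\gamma(a)$. Write
$$\hat\gamma_\ell(a)=V_\ell(a)^{-1}b_\ell(a),\qquad \|z\|_{\ell,a}=\|z\|_{\Lambda_\ell(a)^{-1}}.$$
Use only the dithered rewards $\tilde x_t=x_t+U_t/T$, with $U_t$ independent and uniform on $[-1,1)$, and the states $\tilde z_t$ built from them. In each block:

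4. Draw a *label*. It consists of a layer $\ell\sim(p_1,\dots,p_L)$ and an independent fair choice between *design* and *fit*.
5. Play action $1$ for $\tau$ rounds, which we call the *flush*.
6. In the remaining *active* rounds, maximize over $a$
$$I_\ell(\tilde z_{t-1},a)=\langle\hat\gamma_{\ell-1}(a),\tilde z_{t-1}\rangle-\beta\|\tilde z_{t-1}\|_{\ell-1,a}+4\beta\|\tilde z_{t-1}\|_{\ell,a}.$$
7. *Record* the longest initial run of active rounds for which $\sum_t\|\tilde z_{t-1}\|^2_{\ell,a_t}\le\eta$. Let $M(a)=\sum\tilde z_{t-1}\tilde z_{t-1}^\top$, summed over the recorded rounds with action $a$.
8. After a design block, add $M(a)$ to $\Lambda_\ell(a)$. After a fit block, add $M(a)$ to $V_\ell(a)$ and add the corresponding sum $\sum\tilde z_{t-1}\tilde x_t$ to $b_\ell(a)$.

The index is a pessimistic estimate from the layer below plus an exploration bonus from the current layer. The fit data of a layer therefore never enter the index of that layer or of a lower one. The running time is $\mathcal O(nd^2)$ per round and $\mathcal O(nd^3)$ per block.

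## 4 REGRET ANALYSIS

The analysis has three parts: a confidence interval whose multiplier does not grow with $k$ (Section 4.1), a weighted decomposition of the regret (Section 4.2), and the resulting bounds (Section 4.3). The proofs are in Appendix A.

The letter $C$ denotes absolute constants, and $Q$ denotes quantities bounded by $(N\log T)^C$. Both may change from line to line. In Lemmas 2 and 4–6 we take $\sigma=1$ and $T\ge N^{c_0}$. The absolute constant $c_0$ is large enough that each of the finitely many quantities $Q$ below is at most $T^{0.01}$.

### 4.1 Concentration Along the Optimal Trajectory

We study the main phase conditionally on a calibration that has ended with
$$\|\tilde\gamma(a)-\gamma(a)\|_2\le\lambda^{-1/2}\quad\text{for all }a.\tag{1}$$
We first work in the *restarted process*, in which the environment's state is set to $(1,0,\dots,0)^\top$ at the start of every block. Lemma 6 transfers the result to the real process.

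The *seed* of a block consists of its noises and dithers. Given the seed, we consider $L+1$ continuations of the flush:

- the myopic continuation $(a_t^*,x_t^*,z_t^*)$, which depends only on the seed;
- for each $\ell\in[L]$, the continuation $(a_t^\ell,x_t^\ell,\tilde z_t^\ell)$ that the algorithm would produce if it drew layer $\ell$.

Estimates and norms always refer to the actual statistics at the start of the current block.

**Lemma 2 (Directional Concentration).** *In the restarted process, with probability at least $1-C/T$, for all $\ell\in\{0,\dots,L\}$, all actions $a$ and all active rounds $t$,*
$$\|\hat\gamma_\ell(a)-\gamma(a)\|_2\le Q\lambda^{-1/2},\qquad |\langle\hat\gamma_\ell(a)-\gamma(a),z_{t-1}^*\rangle|\le\beta\|z_{t-1}^*\|_{\ell,a}.$$

A confidence ellipsoid would need a multiplier of order $\sqrt{d\log T}$ in place of $\beta$. We avoid it by asking for validity only at the states $z^*_{t-1}$, which the learner cannot influence.

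### 4.2 Regret Decomposition

Bacchiocchi et al. (2024, Lemmas 3 and 4) derived a linear recurrence for the regret and showed that a one-step loss is amplified by at most $1+k\Gamma H$. We show that only a small share of the rounds can be amplified this much.

**Lemma 3 (Amplification Weights).** *In the setting of Lemma 1, run for $T'$ rounds, let $\rho_t=\langle\gamma(a_t^*)-\gamma(a_t),z_{t-1}\rangle$. There are weights $w_t$, depending only on the myopic actions, such that*
$$\sum_t(x_t^*-x_t)=\sum_tw_t\rho_t,\qquad 1\le w_t\le1+k\Gamma H,\qquad \sum_tw_t^2\le\Psi^2T'.$$

Apply this lemma to the active rounds of each block. Summing over all active rounds, define
$$R_\ell=\sum_t(x_t^*-x_t^\ell),\qquad B_\ell=\beta\sum_tw_t\|\tilde z^\ell_{t-1}\|_{\ell,a_t^\ell},\qquad B_\ell^*=\beta\sum_tw_t\|z^*_{t-1}\|_{\ell,a_t^*}.$$
Thus $B_\ell$ is the uncertainty of layer $\ell$ along its own trajectory, and $B^*_\ell$ is its uncertainty along the optimal one.

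**Lemma 4 (Layer Recursion).** *In the restarted process, with probability at least $1-C/T$, for all $\ell\in[L]$,*
$$\tfrac12R_\ell+4B_\ell^*\le2B_{\ell-1}^*+4B_\ell+Q.$$

The learner cannot observe $B_\ell^*$. However, $p_{\ell+1}=2p_\ell$, so these terms telescope when we average over the layers.

### 4.3 Regret Bound

Two more lemmas account for the calibration and for the restarts.

**Lemma 5 (Calibration).** *With probability at least $1-QT^{-0.7}$, the realized regret of the calibration phase is at most $C\Psi\sqrt{ndT}\log T+QT^{0.475}$, and (1) holds if the phase ends.*

**Lemma 6 (Restarts).** *The expected regret of the real main phase is at most $\sum_\ell p_\ell\,\mathbb ER_\ell+QT^{0.47}$.*

**Theorem 7.** *There are absolute constants $C,c_0$ such that, under Assumption 1 and for all $T\ge N^{c_0}$, AR-Layers satisfies*
$$R(T)\le C\sigma\Psi\sqrt{n(k+1)T}\,\log T=\mathcal O\left(\frac{\sigma k\sqrt{nT}\,\log T}{1-\Gamma}\right).$$
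*For arbitrary $T$, the same bound holds with an additional term $\sigma N^{C}$.*

The intercept $m$ affects only the additive term, and the factor $1/(1-\Gamma)$ is paid once. If $\Gamma\le1/(2\sqrt k)$, or if $n$ and $\Gamma$ are fixed, then $\Psi$ is bounded and the dependence on $k$ drops further to $\sqrt k$.

The exponent $c_0$ is large, and we have not optimized it. For shorter horizons, Lemma 3 improves the guarantee of the original algorithm.

**Theorem 8.** *Under Assumption 1 and for every $T\ge2$, AR-UCB with regularization $\sigma^2/(m^2+1)$ and confidence parameter $1/(2T)$ satisfies*
$$R(T)\le\widetilde{\mathcal O}\Big(\sigma\Psi d\sqrt{nT}+(m+\sigma)H\min\big\{nd^2H,\ \Psi\sqrt{ndT}\big\}\Big).$$

**Remark 1 (Comparison with the Earlier Bound).** Theorem 8 is at most $\widetilde{\mathcal O}\big((\sigma d^{3/2}H+(m+\sigma)dH^2)\sqrt{nT}\big)$, so it implies the rate stated by Bacchiocchi et al. (2024, Theorem 5). The last step of their proof appears to omit a factor $\sqrt k$ coming from its constants $C_1$ and $\beta_{T-1}$. All our comparisons use the rate as they state it.

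## 5 LOWER BOUND

We now show that the dependence on $\sigma$, $k$, $n$ and $\Gamma$ in Theorem 7 is jointly optimal.

**Theorem 9.** *For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ with the following property. Let $n\ge\max\{2,k^\varepsilon\}$, $\Gamma\in[\varepsilon,1)$ and $T\ge T_0(\varepsilon,n,k,\Gamma)$. For every policy there is an ARB satisfying Assumption 1, with stability index $\Gamma$, with $m\le\sigma$, and with i.i.d. noise of known law, on which*
$$R(T)\ge c_\varepsilon\,\frac{\sigma k\sqrt{nT}}{1-\Gamma}.$$

In the hard instances, the noise has a spike about once every $k$ rounds. We call the round after an isolated spike a *hub*. A few known actions copy the hub's reward into many later rounds, so a loss at a hub is amplified by order $kH$.

The remaining actions carry order $nk$ unknown parameters and are competitive only right after a spike. Learning them over $T/k$ hubs costs order $\sigma\sqrt{nk\cdot T/k}$ before amplification, which gives the stated rate. The proof is in Appendix B.

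Some restriction on $n$ and $\Gamma$ is necessary, since Theorem 7 gives a smaller rate when $\Psi$ is bounded.

## 6 RELATED WORKS

We discuss bandits with temporal structure first, and then the linear bandit techniques on which we build.

**Bandits with Temporal Structure** The closest work is Bacchiocchi et al. (2024). The model, the optimality of myopic play, the regret recurrence and the pointwise bound on $w_t$ are theirs. Charniauski and Zheng (2024) study the model empirically near instability. Chen et al. (2023) give upper and lower bounds for a different model, in which each arm has its own AR(1) mean that the learner does not control.

**Linear Contextual Bandits** With $p$ features and $n$ actions, regret $\widetilde{\mathcal O}(\sqrt{pT})$ is attainable when the contexts are fixed in advance (Auer, 2002; Chu et al., 2011). Jin (2026) shows that history-dependent contexts raise the minimax rate to $\widetilde\Theta(n^{1/4}\sqrt{pT})$ when $2\le n\le p$ and $T\ge p^2$. Adaptive covariates also rule out dimension-free confidence intervals in general (Lattimore, 2023). The states of an ARB depend on the history, so Theorem 7 does not follow from these general results.

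Several of our tools adapt known ideas:

- Layers that preserve independence go back to Auer (2002).
- Our design and fit blocks adapt the planner and sampler of Zanette et al. (2021).
- That pessimism needs coverage only of the comparator is a principle of offline reinforcement learning (Jin et al., 2021).
- Lemma 4 is similar in spirit to the induction over epochs of Simchi-Levi and Xu (2022).
- The calibration uses the uncertainty weights of He et al. (2022), with a variance-sensitive analysis in the style of Zhao et al. (2023).
- The testing step of the lower bound is Assouad's method.

## 7 CONCLUSIONS

We showed that the long-horizon minimax regret of autoregressive bandits is $\sigma k\sqrt{nT}/(1-\Gamma)$, up to a factor of $\log T$, when $n$ is at least a fixed power of $k$ and $\Gamma$ is bounded away from zero. The upper bound holds for all $n$, $k$ and $\Gamma$. Three questions remain open: the exact rate outside this range, the necessity of the logarithm, and the shortest horizon at which the optimal rate can be reached.

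## A OMITTED PROOFS

Write $\iota=\log T$ and take $\sigma=1$. We complete the last block, which by Lemma 1 can only increase the regret. There are then at most $2T$ rounds and $2T^{0.45}$ blocks. We use four standard facts.

**Boundedness.** By induction, every trajectory satisfies $|x_t|\le H(m+\max_s|\xi_s|)$. The event $\mathcal E=\{\max_s|\xi_s|\le4\sqrt\iota\}$ fails with probability at most $4T^{-7}$. On $\mathcal E$, all rewards and conditional means are bounded by $X=H(m+4\sqrt\iota)$. By Cauchy–Schwarz, $\mathcal E^c$ contributes at most $CX$ to any expected regret. Any further event of probability $p$ contributes at most $4XTp$.

**Contraction.** Let two trajectories share their noise, and suppose that they use the same actions or are both myopic. If their initial states are within $D$ in the sup norm, then by induction their $j$-th rewards are within $D\Gamma^{\lceil j/k\rceil}$.

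**Self-normalized bound** (Abbasi-Yadkori et al., 2011, Theorem 1). Let $y_t$ be predictable vectors, let $\zeta_t$ be conditionally $1$-subgaussian, and let $A_t=A_0+\sum_{s\le t}y_sy_s^\top$ with $A_0\succ0$ fixed. With probability at least $1-\delta$, for all $t$,
$$\Big\|\sum_{s\le t}y_s\zeta_s\Big\|_{A_t^{-1}}^2\le\log\frac{\det A_t}{\det A_0}+2\log\frac1\delta.\tag{2}$$
We use $\delta=T^{-2}$. On $\mathcal E$, the right side is then at most $Q$ in every application.

**Potential inequality.** For $A\succ0$ and $M\succeq0$,
$$\log\det(A+M)-\log\det A\ge\log\big(1+\operatorname{tr}(A^{-1}M)\big)\ge\tfrac12\min\{1,\operatorname{tr}(A^{-1}M)\}.\tag{3}$$

### Proof of Lemma 2

For $\ell=0$, both claims follow from (1). Fix $\ell\ge1$ and $a$, and drop them from the notation. We intersect each high-probability event below with $\mathcal E$.

*Step 1: $V$ is close to $\Lambda$.* We have $V-\Lambda=\sum_j\epsilon_jM_j$, where $j$ ranges over past blocks of layer $\ell$ and $\epsilon_j=\pm1$ indicates fit or design. The play in a block does not depend on its sign. We may therefore reveal $\epsilon_j$ after $M_j$ and apply (2) in $\mathbb R^{d\times d}$ with $A_0=I$.

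The recording rule gives $M_j\preceq\eta\Lambda$, and also $\sum_jM_j\preceq V+\Lambda$. Pairing with $uu^\top$ for a unit vector $u$,
$$\big(u^\top(V-\Lambda)u\big)^2\le Q\Big(1+\sum_j(u^\top M_ju)^2\Big)\le Q\big(1+\eta\,u^\top\Lambda u\cdot u^\top(V+\Lambda)u\big).$$
The ratio $y=u^\top Vu/u^\top\Lambda u$ thus satisfies $(y-1)^2\le Q(\lambda^{-2}+\eta(1+y))$. Hence, at the start of every block,
$$\|\Lambda^{-1/2}(V-\Lambda)\Lambda^{-1/2}\|_{\rm op}\le Q\sqrt\eta\le\tfrac12.\tag{4}$$

*Step 2: the Euclidean bound.* The dithered data satisfy $|\tilde x_t-\langle\gamma(a_t),\tilde z_{t-1}\rangle-\xi_t|\le2/T$. Therefore
$$\hat\gamma-\gamma=V^{-1}(s+e),\qquad s=\sum\tilde z_{t-1}\xi_t,$$
where the sum covers the recorded fit rounds of this layer and action. The vector $e$ collects $\lambda(\tilde\gamma-\gamma)$ and the dither errors. By (1), $\|e\|_{V^{-1}}\le1+2\sqrt{2T}/T\le2$. By (2), $\|s\|_{V^{-1}}\le Q$. Since $V\succeq\lambda I$, the first claim follows.

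*Step 3: a fixed direction.* Fix an active round $t$ and put $z=z^*_{t-1}$. Condition on all labels, and on all seeds except those of the earlier fit blocks of layer $\ell$. This fixes $z$.

It also fixes $\Lambda_\ell$ and all statistics of lower layers, at all times. Indeed, a block that updates one of these statistics uses only these statistics and its own seed, so the claim follows by induction over blocks.

Thus $u=\Lambda^{-1}z/\|z\|_{\Lambda^{-1}}$ is fixed. The remaining noises are still independent. The state, the action and the decision to record a round are all determined before that round's noise. So, for each real $\theta$,
$$\mathbb E\exp\Big(\theta\langle u,s\rangle-\tfrac{\theta^2}2\,u^\top(V-\lambda I)u\Big)\le1.$$
Take $\theta=\pm\sqrt\iota$. With probability at least $1-2T^{-4}$, we get $|\langle u,s\rangle|\le4\sqrt\iota+\frac{\sqrt\iota}2u^\top Vu$. Under (4), this is at most $5\sqrt\iota$. Now write
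$$\langle\hat\gamma-\gamma,z\rangle=z^\top\Lambda^{-1}s+z^\top\Lambda^{-1}(\Lambda-V)V^{-1}s+z^\top V^{-1}e.$$
By (4) and Step 2, its absolute value is at most
$$\big(5\sqrt\iota+Q\sqrt\eta+2\sqrt2\big)\|z\|_{\Lambda^{-1}}\le\beta\|z\|_{\Lambda^{-1}}.$$
A union bound over $\ell$, $a$ and $t$ finishes the proof. ∎

### Proof of Lemma 3

Put $r_t=x_t^*-x_t$. Subtracting the two dynamics gives $r_t=\sum_{i=1}^k\gamma_i(a_t^*)r_{t-i}+\rho_t$. Hence $r_t=\sum_sG_{t,s}\rho_s$, where
$$G_{t,s}=0\ \ (t<s),\qquad G_{s,s}=1,\qquad G_{t,s}=\sum_{i=1}^k\gamma_i(a_t^*)G_{t-i,s}\ \ (t>s).\tag{5}$$
Set $w_s=\sum_tG_{t,s}$. Induction on $t$ gives $0\le G_{t,s}\le\Gamma^{\lceil(t-s)/k\rceil}$ for $t>s$, and $\sum_sG_{t,s}\le H$. Consequently,
$$0\le w_s-1\le k\Gamma H,\qquad \sum_s(w_s-1)\le(H-1)T'=\Gamma HT'.$$
Multiplying these bounds gives $\sum_s(w_s-1)^2\le k\Gamma^2H^2T'$. Therefore $\|w\|_2\le(1+\sqrt k\,\Gamma H)\sqrt{T'}$.

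For the other term in $\Psi$, let $g_a(u)=\sum_{i=1}^k\gamma_i(a)u^i$ and expand
$$\prod_a(1-g_a(u))^{-1}=\sum_{j\ge0}c_ju^j.$$
Multiplying this series by $1-g_a(u)$ leaves non-negative coefficients. So $c_j\ge\sum_i\gamma_i(a)c_{j-i}$ for every $a$, and (5) gives $G_{t,s}\le c_{t-s}$. Thus $w_s\le\sum_jc_j\le H^n$, and $\sum_sw_s^2\le H^n\cdot HT'$. ∎

### Proof of Lemma 4

Work on $\mathcal E$ and on the event of Lemma 2. Fix $\ell$ and an active round $t$. Abbreviate $z^*=z^*_{t-1}$ and $\tilde z=\tilde z^\ell_{t-1}$.

The function $D(z,a)=I_\ell(z,a)-\langle\gamma(a),z\rangle$ is $Q\lambda^{-1/2}$-Lipschitz in $z$, and so is $4\beta\|z\|_{\ell,a}$. For every $a$, Lemma 2 gives
$$4\beta\|z^*\|_{\ell,a}-2\beta\|z^*\|_{\ell-1,a}\le D(z^*,a)\le4\beta\|z^*\|_{\ell,a}.$$
Since $a_t^\ell$ maximizes the index at $\tilde z$,
$$\begin{aligned}\rho_t&\le D(\tilde z,a_t^\ell)-D(\tilde z,a_t^*)+2/T\\&\le4\beta\|\tilde z\|_{\ell,a_t^\ell}-4\beta\|z^*\|_{\ell,a_t^*}+2\beta\|z^*\|_{\ell-1,a_t^*}+Q\lambda^{-1/2}\|\tilde z-z^*\|_2+2/T.\end{aligned}$$
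By Lemma 1,
$$\|\tilde z-z^*\|_2\le\sum_{i=1}^k(x^*_{t-i}-x^\ell_{t-i})+k/T,$$
and the differences vanish during the flush. Multiply by $w_t\le Q$ and sum over the active rounds. Lemma 3 yields
$$R_\ell\le4B_\ell-4B_\ell^*+2B_{\ell-1}^*+Q\lambda^{-1/2}R_\ell+Q.$$
The claim follows because $R_\ell\ge0$ and $Q\lambda^{-1/2}\le1/2$. ∎

### Proof of Lemma 5

If the phase ends, (2) gives $\|\tilde\gamma(a)-\gamma(a)\|_{F(a)}\le Q$. The Euclidean error is then at most $QT^{-0.175}\le\lambda^{-1/2}$, which is (1).

Let $v_t=\operatorname{Var}\xi_t\le1$. Let $t_1$ be the first block endpoint with $\sum_{t\le t_1}v_t\ge E$, or the last round if there is none. This time is deterministic, and $\sum_{t\le t_1}v_t\le2E$. Since $\mathbb E\xi_t^4\le C$, Chebyshev's inequality gives
$$\sum_{t\le t_1}\xi_t^2\le3E\tag{6}$$
except with probability $CT^{-0.9}$.

*Step 1: the phase does not last beyond $t_1$.* We may assume $\sum_{t\le t_1}v_t\ge E$. Consider a probe of action $a$ in rounds $t-k+1,\dots,t+1$. Put $\zeta=(1,\xi_t,\dots,\xi_{t-k+1})^\top$. For $u=(u_0,\dots,u_k)$, the dynamics give
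$$\langle u,z_t\rangle-\sum_{j=1}^k\gamma_j(a)\langle u,z_{t-j}\rangle=\langle u',\zeta\rangle,$$
where $u'_i=u_i$ for $i\ge1$ and
$$u_0'=u_0\Big(1-\sum_{j\ge1}\gamma_j(a)\Big)+\gamma_0(a)\sum_{i\ge1}u_i.$$
In particular, $\|u\|_2\le Q\|u'\|_2$. By Cauchy–Schwarz, the probe adds at least $\langle u',\zeta\rangle^2/2$ to $u^\top F(a)u$.

Draw the probes of all blocks in advance. Let $Z(a)$ be the sum of $\zeta\zeta^\top$ over the blocks up to $t_1$ whose probe action is $a$. The contributions of different blocks are independent, and their entries have fourth moments at most $C$.

The mean contribution of a block is diagonal, with entries at least $(\sum_{t\in\text{block}}v_t-k)/(nS)$. Hence $\mathbb EZ(a)\succeq T^{0.4}I/(4n)$. Each entry of $Z(a)$ has fourth central moment at most $CT^{0.9}$. By Markov's inequality, all entries are within $T^{0.4}/(8nd)$ of their means, except with probability $QT^{-0.7}$.

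In that case $Z(a)\succeq T^{0.4}I/(8n)$ for all $a$. If the phase runs until $t_1$, then $F(a)\succeq(T^{0.4}/Q)I\succeq T^{0.35}I$, so it ends there.

*Step 2: optimism.* Fix $a$, and let $s=\sum\omega_tz_{t-1}\xi_t$ over its non-probe rounds. Put $e_t=z_{t-1}^\top W^{-1}s$ before the update, and $c_t=\omega_t/(1+\omega_tu_t^2)\le1$. By the Sherman–Morrison formula, an update changes $\|s\|^2_{W^{-1}}$ by
$$\frac{\omega_t^2u_t^2\xi_t^2}{1+\omega_tu_t^2}+c_t(2e_t\xi_t-e_t^2).$$
Since $\omega_tu_t\le E^{-1/2}$, the first terms sum to at most $3$ by (6).

For the second terms, $\exp\big(\sum c_t(e_t\xi_t-e_t^2/2)\big)$ is a supermartingale because $c_t^2\le c_t$. By Ville's inequality, their partial sums never exceed $2\iota$, except with probability $1/T$. Therefore, throughout the phase,
$$\|\check\gamma(a)-\gamma(a)\|_{W(a)}\le\sqrt{3+2\iota}+T^{-1/2}\|\gamma(a)\|_2\le\beta.$$
Every non-probe round thus has $\rho_t\le\min\{2X,2\beta u_t\}$.

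*Step 3: summation.* By (3), $\sum_t\min\{1,\omega_tu_t^2\}\le Cnd\iota$. We split $\sum_tw_t\rho_t$ into three parts.

- Rounds with $\omega_t=1$ have $u_t\le1$. By Lemma 3 and Cauchy–Schwarz, they contribute at most $2\beta\Psi\sqrt{2T}\sqrt{Cnd\iota}$.
- Rounds with $\omega_t<1$ have $u_t=\sqrt E\,\omega_tu_t^2$, so $\rho_t\le Q\sqrt E\min\{1,\omega_tu_t^2\}$. They contribute at most $QT^{0.475}$.
- Probe rounds contribute at most $QT^{0.45}$. ∎

### Proof of Lemma 6

Run the real and restarted processes with the same noises and labels. Given the restarted dither $U_t$, define the real dither as
$$U_t+T(x_t^{\rm restarted}-x_t^{\rm real}),$$
reduced modulo $2$ into $[-1,1)$. Given all noises and labels, the shift depends only on earlier dithers. The real dithers therefore have the correct joint law.

Work on $\mathcal E$, and suppose that the actions have agreed so far. By contraction, in the last $k$ rounds of a flush and in the active rounds, the two rewards differ by at most
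$$X\exp\big(-T^{0.02}/(kH)\big)\le T^{-4}.$$
The dithered rewards then coincide unless $U_t$ is within $T^{-3}$ of an endpoint. These are the only observations the algorithm uses. Hence all actions agree, except with probability $CT^{-2}$.

Each flush costs at most $2X\tau$. By contraction, the globally optimal trajectory and the myopic continuation in a block differ in total active reward by at most $2XkH$. Over all blocks, these losses are at most $QT^{0.47}$.

What remains is the regret of the drawn layer against the myopic continuation. The label of a block is independent of its seed and of the past. So this regret has expectation $\sum_\ell p_\ell\,\mathbb ER_\ell$. ∎

### Proof of Theorem 7

Condition on a calibration satisfying (1). Multiply the inequality of Lemma 4 by $p_\ell$ and sum over $\ell$. Since $p_{\ell+1}=2p_\ell$ and $p_1B_0^*\le Q$, we obtain
$$\sum_\ell p_\ell R_\ell\le8\sum_\ell p_\ell B_\ell+Q.\tag{7}$$

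Let $q_{j,\ell}\le\eta$ be the sum of $\|\tilde z^\ell_{t-1}\|^2_{\ell,a_t^\ell}$ over the rounds that layer $\ell$ would record in block $j$. It equals $\sum_a\operatorname{tr}(\Lambda_\ell(a)^{-1}M(a))$. By (3), its sum over the design blocks of layer $\ell$ is at most $Cnd\iota$ on $\mathcal E$. That sum is always at most $2T$.

Block $j$ is a design block of layer $\ell$ with probability $p_\ell/2$, independently of $q_{j,\ell}$. Therefore
$$\mathbb E\sum_jq_{j,\ell}\le Cnd\iota/p_\ell.$$

We now bound $B_\ell$ on $\mathcal E$. By Lemma 3 and Cauchy–Schwarz, the blocks in which layer $\ell$ would record every active round contribute at most $\beta\Psi\sqrt{2T\sum_jq_{j,\ell}}$.

In any other block $q_{j,\ell}\ge\eta/2$, because each summand is at most $Q/\lambda\le\eta/2$. There are at most $2\sum_jq_{j,\ell}/\eta$ such blocks, and each contributes at most $QS\lambda^{-1/2}$. Hence
$$\mathbb E[B_\ell\mathbf 1_{\mathcal E}]\le C\Psi\iota\sqrt{ndT/p_\ell}+QT^{0.45}/p_\ell.$$

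Insert this into (7) and use $\sum_\ell\sqrt{p_\ell}\le C$. All failure events together cost at most $QT^{0.3}$. With Lemmas 5 and 6,
$$R(T)\le C\Psi\sqrt{ndT}\,\iota+QT^{0.475}.$$
The last term is at most $\sqrt T$. For $T<N^{c_0}$, boundedness gives $R(T)\le N^C$. Rescaling by $\sigma$ completes the proof. ∎

### Proof of Theorem 8

Here we do not rescale, so $\mathcal E=\{\max_s|\xi_s|\le4\sigma\sqrt\iota\}$ and $X=H(m+4\sigma\sqrt\iota)$. AR-UCB keeps a ridge estimate and a regularized Gram matrix $V(a)$ for each action. It maximizes the predicted reward plus $\beta(a)\|z_{t-1}\|_{V(a)^{-1}}$. With regularization $\lambda_0=\sigma^2/(m^2+1)$, its multiplier is
$$\beta(a)=\sigma+\sigma\sqrt{2\log(2nT)+\log(\det V(a)/\lambda_0^d)},$$
which is $\widetilde{\mathcal O}(\sigma\sqrt d)$ on $\mathcal E$.

By (2) with $\delta=1/(2nT)$, the confidence ellipsoids are valid with probability at least $1-1/(2T)$. The failure events cost $\mathcal O(X)$. Otherwise, writing $u_t=\|z_{t-1}\|_{V(a_t)^{-1}}$, optimism and (3) give
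$$\rho_t\le\min\{2X,2\beta(a_t)u_t\},\qquad \sum_t\min\{1,u_t^2\}\le J=\widetilde{\mathcal O}(nd).$$
By Lemma 3, the rounds with $u_t\le1$ contribute $\widetilde{\mathcal O}(\sigma\sqrt d\,\Psi\sqrt{TJ})$. There are at most $J$ other rounds. Their weights sum to at most $\min\{J(1+k\Gamma H),\Psi\sqrt{TJ}\}$, and each has $\rho_t\le2X$. ∎

## B PROOF OF THE LOWER BOUND

Take $\sigma=1$. Auxiliary notation is local to this appendix. The letter $c$ denotes positive constants that depend only on $\varepsilon$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $T\to\infty$ with $\varepsilon,n,k,\Gamma$ fixed, uniformly over policies.

**Bounded Order** Suppose first that $k<k_0(\varepsilon)$, with $k_0$ chosen below. Take $\gamma(a)=(\gamma_0(a),\Gamma,0,\dots,0)$ and standard Gaussian noise. Then $x_t-\Gamma x_{t-1}$ is the reward of a Gaussian bandit.

For $n\ge2$ and $T'\ge n-1$, every policy has regret at least $\sqrt{(n-1)T'}/27$ over $T'$ rounds on some such bandit with means in $[0,1]$ (Lattimore and Szepesvári, 2020, Theorem 15.2). For large $T$, each loss in the first $\lfloor T/2\rfloor$ rounds is amplified by at least $H/2$. This proves the theorem for $k<k_0$. From now on, $k\ge k_0$.

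### B.1 The Instances

Set
$$h=\lfloor1/\varepsilon\rfloor+1,\quad\alpha=\varepsilon/1000,\quad\delta=\alpha^{h+2},\quad b=\lfloor(\delta k/128)^{1/h}\rfloor,$$
$$K=2b^h\le\delta k/64,\qquad M=\lfloor n/4\rfloor,\qquad D=\lfloor k/4\rfloor.$$
Choose $k_0$ so that $b\ge2$, $hb\le n/2$, $n\ge8$ and $64/k\le\alpha\delta$. This is possible because $n\ge k^\varepsilon$ and $1/h<\varepsilon$. Note that $b^h\ge ck$.

The noise is
$$\xi_t=J_t-1/k+\delta\nu_t,$$
where $J_t\sim\mathrm{Bernoulli}(1/k)$ and $\nu_t$ has density $\cos^2(\pi u/2)$ on $[-1,1]$, all independent. It is centered and has range less than $2$, so it is $1$-subgaussian. Direct integration gives $\mathbb E|\nu_t|\ge1/4$ and $\mathbb E\nu_t^2\le1/2$. Put $J_t=0$ for $t\le0$.

Define the following linear functions of the state:
$$A_t=\frac1k\sum_{i=1}^kx_{t-i},\qquad y_t=x_{t-1}-x_{t-2},\qquad\phi_t=(x_{t-2i}-x_{t-2i-1})_{i\in[D]}.$$
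Split $[-2,2]$ into $M$ equal cells with centers $y^{(1)},\dots,y^{(M)}$. Let $\mu=c_1\sqrt{Mk/T}$, where $c_1=c_1(\varepsilon)$ is chosen at the end. An instance is indexed by $\theta=(\theta_1,\dots,\theta_M)$ with $\theta_j\in\{\pm1\}^D$. It has two kinds of actions.

- For each lag $i\in\{2ub^l:1\le u<b,\ 0\le l<h\}$, a *relay* with mean
$$(\Gamma-\alpha)A_t+\alpha(x_{t-i}+1).$$
- For each $j\in[M]$, two *test actions* $(j,\pm)$ with means
$$(\Gamma-\alpha)A_t+\alpha\big(x_{t-1}+\tfrac12\big)+\Big[T^{-1/4}\big(2y^{(j)}y_t-(y^{(j)})^2\big)\pm\mu\langle\theta_j,\phi_t\rangle\Big].$$

Any remaining actions duplicate a relay.

For large $T$, all intercepts lie in $[0,\alpha]$. All lag coefficients are at least $\Gamma/(2k)$, and for each action they sum to $\Gamma$. So Assumption 1 holds and $|x_t|\le2H$. The term in square brackets is then $O(T^{-1/4})$, and we take $T$ large enough that its absolute value is at most $\alpha\delta$. Lemmas 10 and 11 also hold when this term is deleted.

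Let $a_t^g$ be a myopic action at the learner's own state, and let
$$\Delta_t=\langle\gamma(a_t^g)-\gamma(a_t),z_{t-1}\rangle\ge0.$$
The optimal trajectory could also play $a^g_t$. Hence $r_t=x^*_t-x_t$ satisfies $r_t\ge\sum_i\gamma_i(a_t^g)r_{t-i}+\Delta_t$. Define $G$ by (5) with $a_t^g$ in place of $a_t^*$, and put $w_s=\sum_{t\le T}G_{t,s}\ge1$. Then
$$\sum_tr_t\ge\sum_sw_s\Delta_s.\tag{8}$$

### B.2 Dynamics Around a Spike

Define the local equilibrium and the deviation from it by
$$\bar x_t=\frac{(\Gamma-\alpha)A_t+\alpha-1/k}{1-\alpha},\qquad e_t=x_t-\bar x_t.$$
Put $\chi_t(a)=e_{t-i}$ for the relay with lag $i$, and $\chi_t(a)=e_{t-1}-\frac12$ for a test action.

**Lemma 10.** *Under every policy, $|\bar x_{t+1}-\bar x_t|\le64/k$ and $|e_t-J_t|\le2\alpha$. Moreover, for every action $a$ and every $t\ge1$,*
$$\big|\langle\gamma(a),z_{t-1}\rangle+\xi_t-\bar x_t-\big(\alpha\chi_t(a)+J_t+\delta\nu_t\big)\big|\le2\alpha\delta.\tag{9}$$

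*Proof.* Let $\Omega=\max_{|t-t'|\le k}|x_t-x_{t'}|$. Since $(1-\Gamma)|A_t|\le2$, the dynamics give $|x_t-A_t|\le U:=4+\alpha\Omega$. Define
$$\Phi_t=\sum_{i=1}^k\frac{2(k+1-i)}{k(k+1)}\,x_{t-i},\qquad\text{so that}\qquad\Phi_{t+1}-\Phi_t=\frac{2(x_t-A_t)}{k+1}.$$
The weights of $\Phi_t$ are within total variation $1/4$ of uniform, so $|A_t-\Phi_t|\le\Omega/4$. It follows that $\Omega\le2(U+\Omega/4)+2U$. Thus $\Omega\le8U$, and hence $\Omega\le64$. This gives the first claim.

Every lag used by $\chi_t$ is at most $K$, and $64K/k\le\delta$. Substituting into the means gives (9).

Finally, $|e_t-J_t|\le2\alpha$ holds for $t\le0$. If it holds before round $t$, then (9) gives $|e_t-J_t|\le\alpha(1+2\alpha)+\delta+2\alpha\delta\le2\alpha$. ∎

Lemma 10 has three consequences.

- The variable $y_t$ and all coordinates of $\phi_t$ lie in $(-2,2)$.
- If $J_{t-1}=0$, every test action is worse than every relay by at least $\alpha/4$.
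- If $J_{t-1}=1$ is the only spike among the last $K$ rounds, every relay is worse than every test action by at least $\alpha/4$.

A round $s\in(2k,T/2]$ is a *hub* if $J_{s-1}=1$ and $J_t=0$ for all other $t\in[s-2k,s+k]$. The expected number of hubs is $Z\ge cT/k$. A hub is *clean* if $\Delta_t\le\alpha\delta$ throughout this interval. Put
$$v_s=\delta(\nu_{s-2i}-\nu_{s-2i-1})_{i\in[D]}.$$

**Lemma 11.** *At a clean hub $s$, we have $\|\phi_s-v_s\|_\infty\le11\alpha\delta$ and $w_s\ge ckH$.*

*Proof.* For $t\in[s-2k,s+k]$, cleanness and (9) give
$$|e_t-\alpha\chi-J_t-\delta\nu_t|\le3\alpha\delta\quad\text{for both }\chi=\max_a\chi_t(a)\text{ and }\chi=\chi_t(a_t^g).\tag{10}$$

*Before the spike.* On $[s-2k,s-2]$, (10) implies $|e_t|\le\alpha\max_{i\in[K]}|e_{t-i}|+\delta(1+3\alpha)$. Iterating this inequality gives
$$|e_t|\le2\alpha^{k/K}+\delta\,\frac{1+3\alpha}{1-\alpha}\le2\delta\qquad\text{on }[s-k,s-2].$$
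One more application of (10) gives $|e_t-\delta\nu_t|\le5\alpha\delta$ on $[s-k+K,s-2]$. Together with $64/k\le\alpha\delta$, this proves the first claim.

*After the spike.* By (10), $e_s\ge\alpha/4$. Fix $t=s+2u$ with $0\le u<b^h$. The base-$b$ expansion of $u$ writes $t-s$ as a sum of at most $h$ relay lags. So (10) gives
$$e_t\ge\alpha^{h+1}/4-2\delta>4\delta.$$

In $(s,s+K]$ every myopic action is a relay. Follow the lags of these relays backwards from $t$. Suppose that the path does not visit $s$ within $h+1$ steps. There are two cases.

- The path jumps over $s$. All lags are even, so it lands in $[s-K,s-2]$, where $|e|\le2\delta$. Then (10) gives $e_t\le4\delta$.
- The path is still above $s$ after $h+1$ steps, where $|e|\le2\alpha$. Then (10) gives $e_t\le2\alpha^{h+2}+2\delta=4\delta$.

Both cases contradict $e_t>4\delta$. Each relay has coefficient at least $\alpha$ on its own lag. Therefore $G_{t,s}\ge\alpha^{h+1}$ for $b^h\ge ck$ rounds $t\in[s,s+K]$.

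*Propagation.* For $t>s$ we have $G_{t,s}\ge\frac{\Gamma}{2k}\sum_{i=1}^kG_{t-i,s}$. This gives $G_{t,s}\ge c$ first on $(s+K,s+k]$, and then on all of $(s+K,s+K+k]$.

Every action has mean lag $\sum_ii\gamma_i(a)/\Gamma\ge k/4$. By Jensen's inequality, $\sum_{i=1}^k\gamma_i(a)\Gamma^{-4i/k}\ge1$. Induction in (5) now gives
$$G_{s+K+j,s}\ge c\,\Gamma^{4j/k}\qquad\text{for all }j\ge1.$$
Sum over $j\le kH$, which stays within the horizon for large $T$. Since $\Gamma^H\ge\Gamma/\mathrm e\ge\varepsilon/\mathrm e$, we get $w_s\ge ckH$. ∎

### B.3 Proof of Theorem 9

Draw $\theta$ uniformly, and let $\bar R$ be the regret averaged over $\theta$. We may assume $\bar R\le kH\sqrt{nT}$, since otherwise there is nothing to prove. By (8), $\mathbb E\sum_t\Delta_t=O(\sqrt T)$. This has two consequences.

- The expected number of hubs that are not clean is $O(\sqrt T)$.
- The expected number of plays of test actions is at most $T/k+O(\sqrt T)\le2T/k$.

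*Step 1: reduction to guessing signs.* Let $j_s$ be the cell containing $y_s$, and put $Y_s=\langle\theta_{j_s},\phi_s\rangle$. Set $\kappa_s=\pm1$ if the learner plays $(j_s,\pm)$, and $\kappa_s=0$ otherwise.

Given $\theta$, all the $J_t$, the learner's seed and $(\nu_t)_{t\le s-2}$, the variable $y_s$ has density at most $1/\delta$. So in expectation only $o(T)$ rounds have $y_s$ within $T^{-1/8}$ of a cell boundary.

At every other hub, playing a wrong pair loses at least $8T^{-3/8}/M-O(\mu)$, and playing a relay loses at least $\alpha/4$. Hence $\Delta_s\ge\mu(|Y_s|-\kappa_sY_s)$ at these hubs, for large $T$. By (8) and Lemma 11,
$$\bar R\ge ckH\mu\Big(\mathbb E\sum_{\text{hubs }s}\big(|Y_s|-\kappa_sY_s\big)-o(T)\Big).\tag{11}$$

*Step 2: replacing the features by noise.* Let $x^\circ$ be the myopic trajectory when the terms in square brackets are deleted. It is independent of $\theta$, and all its hubs are clean.

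The map $z\mapsto\max_a\langle\gamma(a),z\rangle$ is $\Gamma$-Lipschitz on states in the sup norm, so $|x_t^*-x_t^\circ|=O(T^{-1/4})$. By Lemma 1, $\mathbb E\sum_t|x_t^*-x_t|=\bar R$. Hence $\mathbb E\sum_t|x_t-x_t^\circ|=O(T^{3/4})$.

By Markov's inequality and the density bound, $j_s\ne j_s^\circ$ in only $o(T)$ rounds in expectation. In the next two sums, we may therefore replace $(j_s,\phi_s)$ by $(j_s^\circ,\phi_s^\circ)$ at a cost of $o(T)$.

For fixed $v$, Khintchine's inequality gives $\|v\|_2/\sqrt3\le\mathbb E|\langle\theta_j,v\rangle|\le\|v\|_2$. The vector $v_s$ is independent of the hub events, and $\mathbb E\|v_s\|_2\ge\mathbb E\|v_s\|_1/\sqrt D\ge\delta\sqrt D/4$. With Lemma 11 applied to $x^\circ$, we obtain
$$\mathbb E\sum_{\text{hubs}}|\langle\theta_{j_s},v_s\rangle|\ge\frac{Z\delta\sqrt D}8-o(T),\qquad\mathbb E\sum_{\text{hubs}}|\langle\theta_{j_s},\phi_s-v_s\rangle|\le\frac{Z\delta\sqrt D}{64}+o(T).\tag{12}$$

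*Step 3: the learner's gain.* Put $g_j=\sum_{\text{hubs}}\mathbf 1\{j_s=j\}\kappa_sv_s$. Under the conditioning of Step 1, $v_s$ is known and $j_s=j$ has probability at most $4/(M\delta)$. For a fixed unit vector $u$, we also have $\mathbb E|\langle u,v_s\rangle|\le\delta$.

Apply the variance bound for bounded martingale differences, and then the one for bounded variables with finite-range dependence. This gives
$$\sum_{\text{hubs}}\mathbf 1\{j_s=j\}|\langle u,v_s\rangle|\le\frac4{M\delta}\sum_{\text{hubs}}|\langle u,v_s\rangle|+\mathrm{err}\le\frac{4Z}M+\mathrm{err},$$
where each error term has expected absolute value $O(\sqrt T)$. A finite $1/2$-net of the unit sphere then yields $\|g_j\|_2\le8Z/M+\mathrm{err}$.

Let the *data* consist of all the $J_t$, the learner's seed, the actions and the rewards. Let $\bar\theta=\mathbb E[\theta\mid\text{data}]$. The data determine each $\delta\nu_t$ up to $O(\mu)$, so they determine $g_j$ up to $O(\sqrt T)$. Therefore
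$$\mathbb E\sum_{\text{hubs}}\kappa_s\langle\theta_{j_s},v_s\rangle=\sum_j\mathbb E\langle\bar\theta_j,g_j\rangle+o(T)\le8Z\sqrt{D\zeta}+o(T),\tag{13}$$
where $\zeta=\frac1{MD}\sum_{j,i}\mathbb E|\bar\theta_{j,i}|$. The last step uses Jensen's inequality and $\bar\theta_{j,i}^2\le|\bar\theta_{j,i}|$.

*Step 4: the data reveal little.* The quantity $\mathbb E|\bar\theta_{j,i}|$ is at most the average total variation distance between the laws of the data under two instances that differ only in $\theta_{j,i}$.

Flipping this sign affects only plays of pair $j$, and shifts their mean by at most $4\mu$. The square root of the density of $\delta\nu_t$ has a derivative with squared $L^2$ norm $\pi^2/(4\delta^2)$. Each such play therefore has conditional Hellinger affinity at least $1-20\mu^2/\delta^2$.

Stop the experiment just before the $(n_0+1)$-th play of pair $j$, where $n_0=\lfloor T/(c_1Mk)\rfloor$. By backward induction over the rounds, the stopped laws have affinity at least $(1-20\mu^2/\delta^2)^{n_0}$. Their total variation distance is thus at most
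$$\sqrt{40n_0\mu^2}/\delta\le\sqrt{40c_1}/\delta.$$
Removing the stopping adds at most the probability that pair $j$ is played more than $n_0$ times. By Markov's inequality, this probability averages to at most $2c_1$ over $j$ and $\theta$. Hence $\zeta\le\sqrt{40c_1}/\delta+2c_1$. Choose $c_1$ so that $8\sqrt\zeta\le\delta/32$.

Combining (12) and (13),
$$\mathbb E\sum_{\text{hubs}}\big(|Y_s|-\kappa_sY_s\big)\ge Z\delta\sqrt D\Big(\frac18-\frac2{64}-\frac1{32}\Big)-o(T)=\frac{Z\delta\sqrt D}{16}-o(T).$$
For large $T$, (11) now gives
$$\bar R\ge c\,kH\sqrt{\frac{Mk}T}\cdot\frac Tk\sqrt D\ge c\,kH\sqrt{nT}.$$
At least one instance has regret no smaller than this average. ∎
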